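\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\e{\varepsilon}
\def\dto{\stackrel{\mathcal D}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}

\title{Grenander functionals without smoothness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hat f_n$ be the Grenander estimator, computed from a uniform sample. Asymptotic normality of $\int h(\hat f_n(x))\,dx$ was proved by Mukherjee and Sen \cite{MS} for $h\in C^4$ and by Groeneboom \cite{G19} for a class of analytic $h$. We give a necessary and sufficient condition, valid for every Borel function $h$ and every slowly varying norming sequence tending to infinity. In particular, the known theorem is false for general $h\in C^2$, but becomes true after a change of centering. We also give necessary and sufficient conditions for convergence to any other law and for convergence without norming, and show by an example that slow variation cannot be omitted. Under a local condition on $h$ and a moment condition we obtain Edgeworth expansions of any order. We find the exact rates of convergence for the entropy functional and the $L_2$-distance, which turn out to be different.
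\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62E20; secondary 62G05, 60F05.\\
\emph{Keywords:} Grenander estimator, integral statistics, Cauchy's functional equation, Edgeworth expansion.

\section{Introduction}
The Grenander estimator $\hat f_n$ maximizes the likelihood over all decreasing densities on $[0,\infty)$. It is a step function, obtained by differentiating the least concave majorant of the empirical distribution function \cite{Gr}. In this paper the sample $X_1,\dots,X_n$ is uniform on $[0,1]$, and we study
\[
T_n(h)=n\int_0^1h(\hat f_n(x))\,dx,
\]
where $h:[0,\infty)\to\R$ is a Borel function. A value $h(0)$ is needed because $\hat f_n$ vanishes to the right of the largest observation.

Groeneboom and Pyke \cite{GP} proved asymptotic normality for $h(y)=(y-1)^2$. The most general extensions known to us are the following.

\begin{theorem}[Theorem 3.2 in \cite{MS} and Theorem 1.2 in \cite{G19}]\label{th:old}
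Suppose that $h\in C^4([0,\infty))$, or that $h$ is analytic on $\{\operatorname{Re}z>0\}$ with $h(1-it)=O(t^2)$ and $h''(1-it)=O(1)$ as $|t|\to\infty$. If $c=h''(1)\ne0$, then
\begin{equation}\label{old}
U_n:=\frac{T_n(h)-nh(1)-\frac12c\log n}{\sqrt{\frac34c^2\log n}}\dto N(0,1).
\end{equation}
\end{theorem}

We determine all functions $h$ for which a result of this type holds. Since $\hat f_n$ is a density on $[0,1]$, we have $T_n(\ell)=n\ell(1)$ for affine $\ell$, so the answer must be phrased modulo affine functions. Given an affine $\ell$, put
\[
g=h-\ell,\qquad r(u)=\frac{g(1+u)}{u^2},\qquad \rho(du)=\frac{du}{|u|},\qquad 0<|u|\le\tfrac12,
\]
and let $I_n=\{u:n^{-1/2}<|u|\le\frac12\}$. A positive sequence $b_n$ is \emph{slowly varying} if $b_m/b_n\to1$ whenever $m,n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$. Our condition on $h$ and the constants $a_n$, $b_n$ is the following.

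\begin{condition}\label{cond}
There is an affine function $\ell$ such that, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $\rho\{u\in I_n:|r(u)|>\e b_n\}\to0$ for each $\e>0$,
\item[(ii)] $3b_n^{-2}\int_{I_n}r^21_{\{|r|\le b_n\}}\,d\rho\to1$,
\item[(iii)] $a_n=n\ell(1)+\int_{I_n}r1_{\{|r|\le b_n\}}\,d\rho+o(b_n)$.
\end{enumerate}
\end{condition}

Our main result is:

\begin{theorem}\label{th:main}
Let $h$ be any Borel function, let $a_n\in\R$ and let $b_n\to\infty$. Then Condition \ref{cond} holds if and only if $b_n$ is slowly varying and
\[
\frac{T_n(h)-a_n}{b_n}\dto N(0,1).
\]
\end{theorem}

Since $\sqrt{\log n}$ is slowly varying, this characterizes (\ref{old}) completely. Slow variation cannot be deleted from the statement: in Section \ref{sec:ex} we construct an $h$ with $T_n(h)/n\dto N(0,1)$.

\begin{example}\label{ex:C2}
Suppose only that $h(1+u)=h(1)+h'(1)u+\frac12cu^2+o(u^2)$ as $u\to0$, with $c\neq0$. Let $\ell$ be the tangent at $1$. Then $r(u)\to c/2$, so $r$ is bounded on some set $\{|u|\le\delta\}$. Take $b_n^2=\frac34c^2\log n$. The range $|u|>\delta$ is negligible in (i)--(iii), by dominated convergence. Hence Condition \ref{cond} holds with
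\[
a_n=nh(1)+\int_{n^{-1/2}<|u|\le\delta}r\,d\rho .
\]
It follows that (\ref{old}) holds if and only if
\[
\int_\e^\delta\frac{h(1+u)+h(1-u)-2h(1)-cu^2}{u^3}\,du=o\bigl(\sqrt{\log(1/\e)}\bigr),\qquad\e\downarrow0 .
\]
A remainder $O(u^2|\log|u||^{-\alpha})$ with $\alpha>\frac12$ suffices, so both cases of Theorem \ref{th:old} follow. The exponent is sharp. If $h(1+u)=u^2(1+|\log|u||^{-1/2})$ near $u=0$, which allows $h\in C^2([0,\infty))$, then $U_n\dto N(\sqrt{8/3},1)$.
\end{example}

\begin{example}
A second derivative is not needed. For $h(y)=\max(y-1,0)^2$ we get a standard normal limit with $a_n=\frac12\log n$ and $b_n^2=\frac32\log n$.
\end{example}

Theorem \ref{th:main} will be deduced from a criterion for arbitrary limit laws. Throughout, $G_j$ denotes a Gamma$(j,1)$ variable and
\[
Y_j=G_j\,g(j/G_j).
\]

\begin{theorem}\label{th:all}
Let $h$ be any Borel function.
\begin{enumerate}
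\item[(a)] Let $b_n\to\infty$ be slowly varying and let $L$ be a law with characteristic function $\hat L$. Then $(T_n(h)-a_n)/b_n\dto L$ if and only if, for some affine $\ell$ and all $s\in\R$,
\begin{equation}\label{crit}
\exp\left\{is\,\frac{n\ell(1)-a_n}{b_n}+\int_{I_n}\Bigl[\bigl(1-2isr/b_n\bigr)^{-1/2}-1\Bigr]d\rho\right\}\longrightarrow\hat L(s).
\end{equation}
\item[(b)] There exist $a_n$ such that $T_n(h)-a_n$ converges in distribution if and only if $\int1\wedge r^2\,d\rho<\infty$ for some affine $\ell$. If $\int1\wedge|r|\,d\rho<\infty$, one can take $a_n=n\ell(1)$, and the limit has characteristic function
\[
\frac1{1-isg(0)}\exp\Bigl\{\sum_{j\ge1}\frac{\E e^{isY_j}-1}j\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{example}
Part (b) gives a limit law for $T_n(h)-nh(1)$ if $h$ is $C^3$ near $1$ and $h''(1)=0$, a case excluded from Theorem \ref{th:old}. It also applies to $n\int_0^1|\hat f_n-1|^p\,dx$ for every $p>2$.
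\end{example}

Theorem \ref{th:old} gives no rate of convergence. Our last theorem describes the error. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\gamma$ for Euler's constant.

\begin{theorem}\label{th:edge}
Let $h$ be a Borel function with $h(1+u)=h(1)+h'(1)u+\frac12cu^2+O(|u|^3)$ as $u\to0$, where $c\ne0$. Let $\ell$ be the tangent at $1$, let $b_n^2=\frac34c^2\log n$, and put
\[
\theta(s)=(1-ics)^{-1/2},\qquad
\Psi(s)=\frac{\exp\bigl\{\sum_{j\ge1}j^{-1}(\E e^{isY_j}-\theta(s))\bigr\}}{(1-isg(0))\,\Gamma(1+\theta(s))}.
\]
\begin{enumerate}
\item[(a)] Uniformly in $s\in\R$,
\[
\E e^{is\{T_n(h)-nh(1)\}}=n^{\theta(s)-1}\Psi(s)+O\bigl((1+|s|)^6n^{-1/3}\bigr).
\]
\item[(b)] If $\int_0^\infty|xh(1/x)|^pe^{-x}\,dx<\infty$ for an integer $p\ge1$, there are polynomials $q_1,\dots,q_p$ such that, uniformly in $x$,
\[
\P\{U_n\le x\}=\Phi(x)+\phi(x)\sum_{k=1}^pq_k(x)b_n^{-k}+o(b_n^{-p}).
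\]
Here $q_1(x)=-\beta-\frac5{12}c(x^2-1)$, with $\beta=g(0)-\frac12c(1-\gamma)+\sum_{j\ge1}j^{-1}(\E Y_j-\frac12c)$.
\end{enumerate}
\end{theorem}

For the two examples of \cite{G19} we obtain the following expansions, uniformly in $x$. They are verified at the end of Section \ref{sec:edge}.

\begin{example}\label{ex:ent}
For $h(y)=y\log y$, $T_n(h)$ is the log likelihood ratio for testing uniformity against decreasing densities. Part (b) applies for every $p$, and
\[
\P\{U_n\le x\}=\Phi(x)-\frac{\phi(x)}{\sqrt{3\log n}}\Bigl\{\log(2\pi)+\tfrac56(x^2-1)\Bigr\}+O\Bigl(\frac1{\log n}\Bigr).
\]
\end{example}

\begin{example}\label{ex:L2}
For $h(y)=(y-1)^2$ the moment condition just fails at $p=1$, and so does the conclusion:
\[
\P\{U_n\le x\}=\Phi(x)-\phi(x)\frac{\log\log n}{2\sqrt{3\log n}}+O\Bigl(\frac1{\sqrt{\log n}}\Bigr).
\]
\end{example}

The proofs start from the representation of \cite{GP}, which we use in an unconditioned form. Let $J_1,\dots,J_K$ be the cycle lengths of a uniform random permutation of $\{1,\dots,n\}$, the cycles being ordered by their least elements. Thus $J_1$ is uniform on $\{1,\dots,n\}$, $J_2$ is conditionally uniform on $\{1,\dots,n-J_1\}$, and so on. The expected number of cycles of length $j\le n$ is $1/j$. Given $J=(J_1,\dots,J_K)$, let $(S_0,S_1,\dots,S_K)/n$ be Dirichlet with parameters $(1,J_1,\dots,J_K)$.

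\begin{theorem}[\cite{GP}; see also Theorem 1 in \cite{AP}]
For every Borel function $h$,
\begin{equation}\label{rep}
T_n(h)\stackrel{\mathcal D}{=}h(0)S_0+\sum_{i=1}^KS_i\,h(J_i/S_i).
\end{equation}
\end{theorem}

To obtain this form from \cite{AP}, write the order statistics as $Z_k/Z_{n+1}$, where $Z_k$ is a random walk with standard exponential steps. The intervals where $\hat f_n$ is constant and positive correspond to the faces of the convex minorant of $(Z_k)_{0\le k\le n}$. As an unordered collection, the lengths of these faces are distributed as the $J_i$, and given the lengths the increments are independent gamma variables with these shapes. Multiplication by $n/Z_{n+1}$ gives (\ref{rep}), with $S_0$ coming from the last step. From now on $T_n(h)$ denotes the right side of (\ref{rep}).

The saddle point method of \cite{G19} is not available for Borel functions. Instead we compare (\ref{rep}) with a sum over a Poisson process. Related comparisons give central limit theorems for the length of convex minorants in \cite{AKMV,BGM}. The main difficulty here is necessity, because the function $\ell$ has to be produced from tightness alone. We do this in Section \ref{sec:red} by resampling two long intervals, which leads to an approximate form of Cauchy's functional equation. The form of our results is modeled on the theory of additive functions of integers \cite{El} and of permutations \cite{BM,Ma}. There, a multiple of the logarithm or of the cycle length plays the role of $\ell$, and normal limits can also occur without a Lindeberg condition.

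\section{The Poisson approximation for the short intervals}
We write $C$ for constants which may change from line to line. Let $p_j$ be the density of $u_j=j/G_j-1$, and note that $Y_j=jg(1+u_j)/(1+u_j)$.

\begin{lemma}\label{lem:gamma}
(a) For $|u|\le\frac12$ and $j\geq1$ we have $|p_j(u)-\sqrt j\,\phi(u\sqrt j)|\le Ce^{-ju^2/5}$.

(b) For fixed $k\ge1$ and $\delta>0$ there are $C,\alpha>0$ such that $p_j(u)\le Ce^{-\alpha j}p_k(u)$ for $j\ge k$ and $|u|\ge\delta$.
\end{lemma}

\begin{proof}
A change of variables gives
\[
p_j(u)=\frac{j^{j+1}e^{-j}}{j!}\,\frac{e^{-j\kappa(u)}}{1+u},\qquad\kappa(u)=\log(1+u)-\frac u{1+u},\qquad u>-1.
\]
Since $\kappa'(u)=u/(1+u)^2$, we have $\kappa(u)\ge2u^2/9$ and $\kappa(u)=u^2/2+O(|u|^3)$ for $|u|\le\frac12$. By Stirling's formula the difference in (a) is at most $C\sqrt j\,(j^{-1}+|u|+j|u|^3)e^{-2ju^2/9}$, which gives (a). For (b), note that $p_j/p_k\le C\sqrt j\,e^{-(j-k)\kappa}$ and that $\kappa$ is bounded away from zero on $\{|u|\ge\delta\}$.
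\end{proof}

The next estimate is of the kind proved in \cite{DF}.

\begin{lemma}\label{lem:dir}
Condition on $J$. Let $A$ be a proper subset of $\{0,\dots,K\}$, with Dirichlet parameters summing to $D$. The density of $(S_i)_{i\in A}$ is at most $\min\{(1-D/n)^{-1/2},e\sqrt n\}$ times the density of independent gamma variables with the same parameters. The total variation distance between the two laws is at most $D/n$.
\end{lemma}

\begin{proof}
At a point with coordinate sum $y<n$, the ratio of the densities is
\[
\frac{n!}{(n-D)!\,n^D}\Bigl(1-\frac yn\Bigr)^{n-D}e^y .
\]
This is largest at $y=D$, where it equals $\sigma_n/\sigma_{n-D}$, with $\sigma_k=k!\,e^kk^{-k}\ge1$. The density bound follows because $\sigma_k/\sqrt k$ decreases from the value $e$ at $k=1$. The distance is then at most $1-(1-D/n)^{1/2}\le D/n$.
\end{proof}

Let $\Pi$ be a Poisson process of points $(j,x)\in\mathbb N\times(0,\infty)$ with intensity $j^{-1}\P\{G_j\in dx\}$, and let $E_0$ be an independent standard exponential variable.

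\begin{lemma}\label{lem:couple}
For $1\le m\le n$ there is a coupling such that, with probability at least $1-Cm/n$, we have $S_0=E_0$ and the pairs $(J_i,S_i)$ with $J_i\le m$ are exactly the points of $\Pi$ with $j\le m$.
\end{lemma}

\begin{proof}
By \cite{AT}, the numbers of cycles of lengths $1,\dots,m$ are within total variation distance $Cm/n$ of independent Poisson variables with means $1,\dots,1/m$. Given $J$, apply Lemma \ref{lem:dir} with $A=\{0\}\cup\{i:J_i\le m\}$. The bound $D/n$ holds trivially if $A$ is not a proper subset, and $\E D=m+1$.
\end{proof}

\section{Reduction to a sum with independent increments}\label{sec:red}
Given $g=h-\ell$, define
\[
P_n=g(0)E_0+\sum_{(j,x)\in\Pi,\ j\le n}x\,g(j/x),\qquad
Q(m,n;b)=\sum_{m<j\le n}\frac1j\,\E\bigl[1\wedge(Y_j/b)^2\bigr].
\]
If a compound Poisson law has L\'evy measure $\nu$ and characteristic function $\varphi$, then $-\log|\varphi(s)|=\int(1-\cos sy)\,\nu(dy)$. Averaging over $s\in[0,s_0]$ and using $1-x^{-1}\sin x\ge(1\wedge x^2)/7$, we get
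\begin{equation}\label{levy}
\int1\wedge(s_0y)^2\,\nu(dy)\le7\sup_{|s|\le s_0}\{-\log|\varphi(s)|\}.
\end{equation}
For $(P_n-P_m)/b$ and $s_0\le1$ the left side is at least $s_0^2Q(m,n;b)$.

\begin{lemma}\label{lem:sandwich}
Let $n'\le n''$ depend on $n$. If suitable translates of $P_{n'}/b_n$ and $P_{n''}/b_n$ have the same limit law, then $Q(n',n'';b_n)\to0$.
\end{lemma}

\begin{proof}
On some interval $[-s_0,s_0]$ the moduli of the two characteristic functions converge uniformly to the same positive function. Their ratio is the modulus of the characteristic function of $(P_{n''}-P_{n'})/b_n$. Now use (\ref{levy}).
\end{proof}

\begin{lemma}\label{lem:compare}
(a) Let $n\to\infty$ along a sequence on which $Q(\e n,n;b_n)\to0$ for each $\e>0$. Along this sequence, $(T_n(g)-a_n)/b_n\dto L$ if and only if $(P_n-a_n)/b_n\dto L$.

(b) If $b_n$ is slowly varying and both $Y_n/b_n$ and $(T_n(g)-a_n)/b_n$ are tight, then $Q(0,n;b_n)$ is bounded.
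\end{lemma}

\begin{proof}
Let $\e<\frac12$ and $n\ge1/\e$, and use Lemma \ref{lem:couple} with $m=\lfloor\e n\rfloor$. A cycle longer than $(1-\e)n$ exists with probability at most $4\e$. For any other cycle, the density of $S_i$ is at most $\e^{-1/2}$ times the gamma density, by Lemma \ref{lem:dir}. Since $1\wedge|\cdot|$ is subadditive, we get for $M>0$
\begin{equation}\label{compare}
\E\Bigl[1\wedge\frac{|T_n(g)-P_n|}{Mb_n}\Bigr]\le C\e+(1+\e^{-1/2})\sum_{\e n<j\le n}\frac1j\,\E\Bigl[1\wedge\frac{|Y_j|}{Mb_n}\Bigr],
\end{equation}
with $C$ an absolute constant. In case (a) take $M=1$. The sum tends to zero by the Cauchy--Schwarz inequality, and $\e$ is arbitrary, so (a) follows.

In case (b) choose first $\e$ and then $M\ge1$ so that, for large $n$, both the right side of (\ref{compare}) and $\P\{|T_n(g)-a_n|>Mb_n\}$ are at most $\frac1{10}$. Then $\P\{|P_n-a_n|>2Mb_n\}\le\frac15$. For $|s|\le1/(2M)$ this gives
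\[
|\E e^{is(P_n-P_0)/b_n}|\ge|\E e^{isP_n/b_n}|\ge\tfrac45\cos1-\tfrac15>\tfrac15,
\]
and (\ref{levy}) applies.
\end{proof}

We now construct $\ell$. Call a family of Borel functions $F:\R^d\to\R$ \emph{bounded in measure} if, for each $R$, the Lebesgue measure of $\{x\in[-R,R]^d:|F(x)|>M\}$ tends to zero as $M\to\infty$, uniformly over the family. Write $\Delta_wk(v)=k(v+w)-k(v)$. The proof of the next lemma combines the averaging device of \cite{BLR} with the doubling argument of \cite{Hy}.

\begin{lemma}\label{lem:cauchy}
Let $k_n:\R\to\R$ be Borel functions such that the functions
\[
F_n(v,v',w)=\Delta_wk_n(v)-\Delta_wk_n(v')
\]
are bounded in measure. Then there are affine functions $\ell_n$ such that the functions $k_n-\ell_n$ are bounded in measure.
\end{lemma}

\begin{proof}
For each $y$ we have $F_n(v,v',w)=F_n(v,v',y)+F_n(v+y,v'+y,w-y)$, and the map $(v,v',y)\mapsto(v+y,v'+y,w-y)$ preserves Lebesgue measure. Averaging over $y\in[0,1]$ shows that, for each $R$, the functions $F_n(\cdot,\cdot,w)$, indexed by $n$ and $|w|\le R$, are bounded in measure.

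Let $m_n(w)$ be a median of $\Delta_wk_n$ on $[0,1]$. If $|\Delta_wk_n(v)-m_n(w)|>M$, then $|F_n(v,v',w)|>M$ for a set of $v'\in[0,1]$ of measure at least $\frac12$. Hence
\begin{equation}\label{median}
\{\Delta_wk_n-m_n(w):n\ge1,\ |w|\le R\}\quad\text{is bounded in measure.}
\end{equation}
Put $d_n(w)=m_n(w)-wm_n(1)$. By (\ref{median}) and the identity $\Delta_{w+w'}k_n(v)=\Delta_wk_n(v)+\Delta_{w'}k_n(v+w)$, there are constants $C_R$, not depending on $n$, such that
\begin{equation}\label{additive}
|d_n(w+w')-d_n(w)-d_n(w')|\le C_R,\qquad|w|,|w'|\le R.
\end{equation}
The number $\|d_n\|=\sup_{[0,1]}|d_n|$ is finite. Indeed, if $|k_n|\le B$ on $[0,2]$ outside a set of measure less than $\frac14$, then $|m_n|\le2B$ on $[0,1]$. Since $d_n(1)=0$, (\ref{additive}) shows that $2d_n(w)$ is within $2C_1$ of $d_n(2w)$ for $w\in[0,\frac12]$, and within $2C_1$ of $d_n(2w-1)$ for $w\in[\frac12,1]$. So $2\|d_n\|\le\|d_n\|+2C_1$. By (\ref{additive}) with $w'=1$, the $d_n$ are then uniformly bounded on every compact interval.

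Let $k_n^*(v)=k_n(v)-vm_n(1)$. By (\ref{median}) and Fubini's theorem, the functions $k_n^*(v)-k_n^*(v')$ of $(v,v')$ are bounded in measure. The median argument, used once more, shows that the functions $k_n^*$ minus their medians on $[0,1]$ are bounded in measure.
\end{proof}

\begin{lemma}\label{lem:affine}
If $b_n$ is slowly varying and $(T_n(h)-a_n)/b_n$ is tight, then there is an affine $\ell$ for which $Y_n/b_n$ is tight.
\end{lemma}

\begin{proof}
Let $k(x)=xh(1/x)$ for $x>0$ and $k(x)=0$ otherwise, and put
\[
k_n(v)=\frac n{b_n}k\Bigl(1+\frac v{\sqrt n}\Bigr),\qquad t_i=\frac{J_i}n,\qquad V_i=\sqrt n\Bigl(\frac{S_i}{J_i}-1\Bigr).
\]
Then $S_ih(J_i/S_i)=b_nt_ik_n(V_i)$. The event $B=\{K\ge2;\ t_1,t_2\in[\frac14,\frac13]\}$ has probability bounded away from zero for large $n$.

Given $J$, the ratio $S_1/(S_1+S_2)$ is Beta$(J_1,J_2)$ and is independent of $S_1+S_2$ and the other $S_i$. On $B$, replace this ratio by an independent copy, keeping these other variables fixed, and denote the new quantities by primes. Then $T_n'$ has the law of $T_n=T_n(h)$, so $(T_n'-T_n)/b_n$ is tight. The sum $t_1V_1+t_2V_2$ is unchanged. With $W=V_1'-V_1$ we therefore have on $B$
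\[
\frac{T_n'-T_n}{b_n}=H_n(V_1,V_2,W),\qquad H_n(v,z,w)=t_1\Delta_wk_n(v)+t_2\Delta_{-t_1w/t_2}k_n(z).
\]

Fix $R$ and a value of $J$ in $B$. The two ratios and $(S_1+S_2)/n$ are independent beta variables with all parameters of order $n$. If $(V_1,V_2,W)\in[-R,R]^3$, they lie within $O(n^{-1/2})$ of their means, where each density is of order $\sqrt n$ by Stirling's formula. The Jacobian of the map from these three variables to $(V_1,V_2,W)$ is of order $n^{3/2}$. So for large $n$ the conditional density of $(V_1,V_2,W)$ is at least some $\delta_R>0$ on $[-R,R]^3$, uniformly in such $J$.

Next, $H_n(v,z,w)-H_n(v',z,w)=t_1F_n(v,v',w)$. If $|F_n(v,v',w)|>8M$, one of the two terms on the left exceeds $M$ in absolute value, whatever $z$ is. Taking Lebesgue measure in $[-R,R]^3$ and averaging over $J$, we get
\[
\operatorname{Leb}\{|F_n|>8M\}\le2\,\E\bigl[\operatorname{Leb}\{|H_n|>M\}\bigm|B\bigr]\le2\delta_R^{-1}\,\P\{|T_n'-T_n|>Mb_n\mid B\}.
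\]
Thus Lemma \ref{lem:cauchy} applies. It gives affine functions $\lambda_n$ such that the functions
\begin{equation}\label{local}
v\mapsto nb_n^{-1}(k-\lambda_n)(1+v/\sqrt n)
\end{equation}
are bounded in measure.

For $n\le n'\le2n$ the scalings at $n$ and $n'$ are comparable. So the functions $nb_n^{-1}(\lambda_n-\lambda_{n'})(1+v/\sqrt n)$ are bounded in measure too. Being affine, they have bounded coefficients:
\[
|\lambda_n(1)-\lambda_{n'}(1)|\le Cb_n/n,\qquad|\lambda_n'(1)-\lambda_{n'}'(1)|\le Cb_n/\sqrt n .
\]
For large $n$ we have $b_{2n}\le\frac65b_n$, and $\frac65<\sqrt2$. Summation along $n,2n,4n,\dots$ therefore extends these bounds to all $n'\ge n$. Hence $\lambda_n$ converges to an affine $\lambda$, and (\ref{local}) remains bounded in measure with $\lambda$ in place of $\lambda_n$.

Let $\ell$ be the affine function $y\mapsto y\lambda(1/y)$. Then $Y_n=n(k-\lambda)(G_n/n)$. The variables $(G_n-n)/\sqrt n$ are tight and have uniformly bounded densities, so $Y_n/b_n$ is tight.
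\end{proof}

We can now prove the main result of this section, in which $b_n$ need not tend to infinity.

\begin{theorem}\label{th:transfer}
Let $b_n$ be slowly varying. Then $(T_n(h)-a_n)/b_n\dto L$ if and only if $(P_n+n\ell(1)-a_n)/b_n\dto L$ for some affine $\ell$.
\end{theorem}

\begin{proof}
Put $\tilde a_n=a_n-n\ell(1)$, so that $T_n(h)-a_n=T_n(g)-\tilde a_n$. If $(P_n-\tilde a_n)/b_n\dto L$, then slow variation and Lemma \ref{lem:sandwich} give
\begin{equation}\label{negl}
Q(\e n,n/\e;b_n)\to0,\qquad0<\e<1,
\end{equation}
and Lemma \ref{lem:compare}(a) applies.

Conversely, suppose that $(T_n(h)-a_n)/b_n\dto L$, and take $\ell$ from Lemma \ref{lem:affine}. Choose integers $N=N(n)\to\infty$ so slowly that, with $n_i=\lfloor nN^i\rfloor$, we have $n_{-N-1}\to\infty$ and $b_m/b_n\to1$ uniformly for $n_{-N-1}\le m\le n_N$. By Lemma \ref{lem:compare}(b), $Q(0,n_N;b_n)\le C$. So the inequality
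\[
Q(n_{i-1},n_i;b_n)\le C/N
\]
holds for some $i\in\{-N,\dots,-1\}$ and for some $i\in\{1,\dots,N\}$. Call the corresponding values of $n_i$ respectively $n'$ and $n''$.

Since $n_{i-1}/n_i\to0$, Lemma \ref{lem:compare}(a) applies along $n'$ and along $n''$. Thus $(P_{n'}-\tilde a_{n'})/b_n$ and $(P_{n''}-\tilde a_{n''})/b_n$ both converge to $L$, and Lemma \ref{lem:sandwich} gives $Q(n',n'';b_n)\to0$. As $n'/n\to0$ and $n''\ge n$, Lemma \ref{lem:compare}(a) now applies along the full sequence.
\end{proof}

\section{Limit theorems for $T_n(h)$}
It remains to express Theorem \ref{th:transfer} in terms of $r$. Let $\Pi^*$ be a Poisson process on $(0,\infty)\times[-\frac12,\frac12]$ with intensity
\[
\nu^*(dt,du)=t^{-1/2}\phi(u\sqrt t)\,dt\,du .
\]
This is the intensity of lengths and slopes that occurs for the concave majorant of Brownian motion \cite{G83}. In the coordinates $(u,tu^2)$ it is the product of $\rho$ and the law of $Z^2$, where $Z$ is standard normal. Hence
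\begin{equation}\label{Rn}
R_n=\sum_{(t,u)\in\Pi^*,\ u\in I_n}tu^2r(u)\quad\text{satisfies}\quad\E e^{isR_n}=\exp\int_{I_n}\bigl[(1-2isr)^{-1/2}-1\bigr]d\rho .
\end{equation}

\begin{lemma}\label{lem:brown}
(a) For $q=1,2$, the sum $\sum_jj^{-1}\E[1\wedge|Y_j|^q]$ is finite if and only if $\int1\wedge|r|^q\,d\rho$ is finite.

(b) If $b_n\to\infty$ is slowly varying, then $(P_n-a_n)/b_n\dto L$ if and only if $(R_n-a_n)/b_n\dto L$.
\end{lemma}

\begin{proof}
In the coordinates $(j,u)$, with $u=j/x-1$, the process $\Pi$ has intensity $j^{-1}p_j(u)\,du$. Compare this with the image of $\nu^*$ under $(t,u)\mapsto(\lceil t\rceil,u)$. Both measures are finite at level $j=1$. At level $j\ge2$, replacing $t$ by $j$ in the density of $\nu^*$ costs $O(j^{-2})$ in total variation, and by Lemma \ref{lem:gamma} the remaining difference is $O(j^{-3/2})$. So the two measures differ by a finite signed measure.

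A point with $t\ge1$ and its image contribute $y^*=tg(1+u)$ and $y=\lceil t\rceil g(1+u)/(1+u)$ to the respective sums, and
\begin{equation}\label{yy}
|y-y^*|\le C(|u|+t^{-1})\min(|y|,|y^*|).
\end{equation}
Moreover $\E[1\wedge|xZ^2|^q]$ lies between two positive multiples of $1\wedge|x|^q$. This proves (a).

For (b), assume that one of the two sequences converges. We first show that
\begin{equation}\label{inmeasure}
r(v/\sqrt n)/b_n\to0\quad\text{in Lebesgue measure on compact sets of }v.
\end{equation}
In the case of $P_n$ we have $Q(n,2n;b_n)\to0$ by (\ref{negl}). This implies (\ref{inmeasure}), because $p_j(u)\ge\delta_R\sqrt n$ for $n<j\le2n$, $|u|\le R/\sqrt n$ and large $n$. In the case of $R_n$, which also has independent compound Poisson increments, the proof of Lemma \ref{lem:sandwich} gives $\int_{I_{n''}\setminus I_{n'}}1\wedge(r/b_n)^2\,d\rho\to0$ for $n'=\lfloor\e n\rfloor$ and $n''=\lceil n/\e\rceil$. This again implies (\ref{inmeasure}).

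Let $R_n^*$ be the sum of $y^*$ over the points of $\Pi^*$ with $t\le n$. The substitution $t=n\tau$, $u=v/\sqrt n$ preserves the form of $\nu^*$. The points counted in only one of $R_n$ and $R_n^*$ lie in the set $\{\tau\le1,|v|\le1\}\cup\{\tau>1,|v|>1\}$, which has finite measure, and each contributes $\tau v^2r(v/\sqrt n)$. So $R_n-R_n^*=o_p(b_n)$ by (\ref{inmeasure}).

It follows that $(P_n-a_n)/b_n$ or $(R_n^*-a_n)/b_n$ converges. By (\ref{levy}) with $s_0$ small, the largest absolute term of the corresponding sum is $O_p(b_n)$. By the first paragraph, we can couple $\Pi$ and $\Pi^*$ so that all but finitely many of their points correspond under $(t,u)\mapsto(\lceil t\rceil,u)$. For fixed $t_0\ge1$, the unmatched points, the points with $t\le t_0$ and the term $g(0)E_0$ contribute $O_p(1)$. Hence, by (\ref{yy}),
\[
|P_n-R_n^*|\le O_p(1)+O_p(b_n)\sum_{(t,u)\in\Pi^*,\ t>t_0}(|u|+t^{-1}),
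\]
where the factor $O_p(b_n)$ does not depend on $t_0$. The last sum has expectation $O(t_0^{-1/2})$. Letting $n\to\infty$ and then $t_0\to\infty$ gives $P_n-R_n^*=o_p(b_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
Part (a) follows from Theorem \ref{th:transfer}, Lemma \ref{lem:brown}(b) and (\ref{Rn}).

For (b), use Theorem \ref{th:transfer} with $b_n=1$. Translates of $P_n$ converge in law if and only if $Q(0,\infty;1)<\infty$. Here necessity follows from (\ref{levy}), and sufficiency from the L\'evy--Khintchine formula. If $\sum_jj^{-1}\E[1\wedge|Y_j|]<\infty$, then $P_n$ converges almost surely, and its limit has the stated characteristic function. Lemma \ref{lem:brown}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We first show that (i) and (ii) imply slow variation. The functions $\Theta_n(b)=3\int_{I_n}1\wedge(r/b)^2\,d\rho$ are nonincreasing, and (i) and (ii) give $\Theta_n(xb_n)\to x^{-2}$ for each $x>0$. Let $m\le n$, with $n/m$ bounded. By (i), for each $\e>0$,
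\[
0\le\Theta_n(xb_n)-\Theta_m(xb_n)\le3(\e/x)^2\log(n/m)+o(1).
\]
So $\Theta_m(xb_n)\to x^{-2}$, while $\Theta_m(b_m)\to1$. Hence $b_m/b_n\to1$.

By Theorem \ref{th:all}(a) it now suffices to show that, for a given $\ell$, (i)--(iii) are equivalent to (\ref{crit}) with $\hat L(s)=e^{-s^2/2}$. If infinitely divisible laws converge to a normal law, their L\'evy measures of $\{|y|>\e\}$ tend to zero \cite[Theorem 8.7]{Sa}. For $R_n/b_n$ this mass is at least $\P\{Z^2>1\}\,\rho\{u\in I_n:|r(u)|>\e b_n\}$. So (i) is necessary.

Assume (i). Let $v_n$ be the left side of (ii), and put
\[
c_n=b_n^{-1}\Bigl\{n\ell(1)+\int_{I_n}r1_{\{|r|\le b_n\}}\,d\rho-a_n\Bigr\}.
\]
The function $(1-2iy)^{-1/2}-1$ is bounded on $\R$ and equals $iy-\frac32y^2+O(|y|^3)$. Split the integral in (\ref{crit}) at $|r|=\e b_n$, and let $\e$ be arbitrarily small. We find that the exponent is
\[
isc_n-\tfrac12s^2v_n+o(1+v_n).
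\]
Its exponential tends to $e^{-s^2/2}$ for all $s$ if and only if $v_n\to1$ and $c_n\to0$. These are (ii) and (iii).
\end{proof}

\section{A normal limit without slow variation}\label{sec:ex}
Let $t_1,t_2,\dots$ be uniform stick-breaking weights, that is, the joint limit in law of $J_1/n,J_2/n,\dots$. Let $\xi_1,\xi_2,\dots$ be independent of these weights and i.i.d., with distribution function $F$ and finite mean. The Cifarelli--Regazzini identity \cite{CR,LR} states that
\[
\E\Bigl(z-\sum_it_i\xi_i\Bigr)^{-1}=\exp\Bigl\{-\int\log(z-x)\,dF(x)\Bigr\},\qquad\operatorname{Im}z>0.
\]
It is known that $\sum t_i\xi_i$ can be standard normal (see \cite{DoF}), and we recall why. Let $\mathcal C(z)=\int\phi(x)(z-x)^{-1}dx$. Then $z-1/\mathcal C(z)$ is the Cauchy transform of a law $F$ with finite moments, the orthogonality measure of the first associated Hermite polynomials \cite{AW}. Since $\mathcal C'=1-z\mathcal C$, this transform equals $-\mathcal C'/\mathcal C$. So the right side of the identity is $\mathcal C(z)$, as required.

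\begin{theorem}
Take this $F$, and write $\{\cdot\}$ for the fractional part. Let $h(1+u)=F^{-1}(\{1/u\})$ if $0<|u|\le\frac12$ and $1/u\notin\mathbb Z$, and let $h=0$ elsewhere. Then $\int_0^1h(\hat f_n(x))\,dx\dto N(0,1)$.
\end{theorem}

\begin{proof}
Fix $k$ and condition on $J_1,\dots,J_k$, where $J_i/n\to t_i>0$ and $\sum_{i\le k}t_i<1$. Let $V_i$ be as in the proof of Lemma \ref{lem:affine}. By Stirling's formula the density of $(V_1,\dots,V_k)$ converges pointwise, and hence in $L_1$, to a nondegenerate normal density. So $(1/V_i)_{i\le k}$ converges in total variation to an absolutely continuous law. By the Riemann--Lebesgue lemma, the fractional parts of
\[
(J_i/S_i-1)^{-1}=-1-\sqrt n/V_i,\qquad i\le k,
\]
are asymptotically independent and uniform. As $F^{-1}$ is continuous almost everywhere, we get, after removing the conditioning,
\[
n^{-1}\sum_{1\le i\le k}S_ih(J_i/S_i)\dto\sum_{i\le k}t_i\xi_i .
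\]

For the remaining terms take $\ell=0$. The substitution $w=1/u$ gives $\int_{|u|\le x}|h(1+u)|\,du\le Cx$, so $\E|Y_j|\le Cj$ by Lemma \ref{lem:gamma}(a). Let $\zeta_k=\sum_{i>k}J_i/n$. On the event $\zeta_k\le\frac12$, Lemma \ref{lem:dir} shows that the conditional expectation of $n^{-1}\sum_{i>k}|S_ih(J_i/S_i)|$ given $J$ is at most $C\zeta_k$. Since $\E\zeta_k\le2^{-k}$, the result follows by letting $k\to\infty$.
\end{proof}

\section{Edgeworth expansion for $T_n(h)$}\label{sec:edge}
In this section $h$, $\ell$ and $b_n$ are as in Theorem \ref{th:edge}. Then $g(1+u)=\frac12cu^2+O(|u|^3)$ on some set $\{|u|\le\delta\}$ with $\delta\le\frac12$, and the moment condition in part (b) says that $\E|Y_1|^p<\infty$. We use the notation
\[
\theta_j(s)=\E e^{isY_j},\qquad d_j=\theta_j-\theta,\qquad\tau=2+|s|.
\]

\begin{lemma}\label{lem:dj}
We have $|d_j(s)|\le C\tau j^{-1/2}$, and
\begin{equation}\label{tau4}
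\exp\Bigl\{\sum_j|d_j(s)|/j\Bigr\}\le C\tau^4,\qquad|\Psi(s)|\le C\tau^4 .
\end{equation}
If $\E|Y_k|^p<\infty$ for integers $k,p\ge1$, then $\sum_{j\ge k}d_j/j$ is $p$ times continuously differentiable on $[-1,1]$ and can be differentiated termwise.
\end{lemma}

\begin{proof}
Let $f(y)=(iy)^qe^{isy}$, so that $d_j^{(q)}(s)=\E f(Y_j)-\E f(\frac12cZ^2)$. On $\{|u_j|\le\delta\}$ we have $|Y_j-\frac12cju_j^2|\le Cj|u_j|^3$. On this set, replace first $Y_j$ by $\frac12cju_j^2$, and then $p_j(u)$ by $\sqrt j\,\phi(u\sqrt j)$. By Lemma \ref{lem:gamma}(a), each step costs at most $C\tau j^{-1/2}$. By Lemma \ref{lem:gamma}(b), the range $|u|>\delta$ contributes an exponentially small amount if $q=0$, or if $q\le p$ and $j\ge k$. So in these cases $|d_j^{(q)}(s)|\le C\tau j^{-1/2}$, which gives the first and last assertions. Using $|d_j|\le2$ for $j\le\tau^2$, we get $\sum_j|d_j|/j\le4\log\tau+C$, and (\ref{tau4}) follows.
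\end{proof}

\begin{lemma}\label{lem:decond}
Let $m=\lfloor n^{2/3}\rfloor$, and put $\tilde\theta_j=\theta_j$ for $j\le m$ and $\tilde\theta_j=\theta$ for $j>m$. Then, uniformly in $s$,
\[
\E e^{isT_n(g)}=\frac{\E\prod_{i=1}^K\tilde\theta_{J_i}(s)}{\theta(s)(1-isg(0))}+O(\tau n^{-1/3}).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L=\{i\ge1:J_i>m\}$, $n'=\sum_{\mathcal L}J_i$ and $D=n+1-n'$. Since $\E D=m+1$ and $1/|\theta|\le C\tau^{1/2}$, we can restrict both sides to the event $D\le n/4$. Put $\sigma=\sum_{\mathcal L}S_i$ and $\omega_i=S_i/\sigma$ for $i\in\mathcal L$. Given $J$, the vector $\omega$ is Dirichlet and independent of $(S_i)_{i\notin\mathcal L}$.

Let $\mathcal E(j,x)=j\log(j/x)-j+x$. For each $x>0$ we have the identity
\begin{equation}\label{pyth}
\sum_{\mathcal L}\mathcal E(J_i,x\omega_i)=A+\mathcal E(n',x),\qquad A=\sum_{\mathcal L}J_i\log\frac{J_i}{n'\omega_i}.
\end{equation}
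Let $T^0$ be the sum of the terms of $T_n(g)$ with $i\notin\mathcal L$, including $g(0)S_0$. Taking $x=\sigma$ gives
\[
T_n(g)=T^0+cA+c\,\mathcal E(n',\sigma)+\sum_{\mathcal L}\{S_ig(J_i/S_i)-c\,\mathcal E(J_i,S_i)\}.
\]
We bound $\E[1\wedge|\cdot|]$ for the last two terms. First, $1\wedge\mathcal E(n',\sigma)\le C(\sigma-n')^2/n'$, and $\E[(\sigma-n')^2\mid J]\le2D$ because $\sigma/n$ is Beta$(n',D)$. This gives $O(m/n)$. Next, $|Y_j-c\,\mathcal E(j,G_j)|\le Cj|u_j|^3$ on $\{|u_j|\le\delta\}$. By Lemmas \ref{lem:gamma} and \ref{lem:dir}, the last term therefore gives at most
\[
\frac1n+C\sum_{m<j<n}j^{-3/2}(1-j/n)^{-1/2}=O(m^{-1/2}).
\]
So replacing $T_n(g)$ by $T^0+cA$ changes the characteristic function by $O(\tau n^{-1/3})$.

Given $J$, the variables $T^0$ and $A$ are independent. By Lemma \ref{lem:dir},
\[
\E[e^{isT^0}\mid J]=(1-isg(0))^{-1}\prod_{i:J_i\le m}\theta_{J_i}+O(D/n).
\]
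To treat $A$, take $x=G_{n'}$ in (\ref{pyth}), independent of $\omega$. The $x\omega_i$ are then independent gamma variables. Hence $\E[e^{iscA}\mid J]=\eta_{n'}^{-1}\prod_{\mathcal L}\eta_{J_i}$, where, with $\zeta=1-ics$,
\[
\eta_j=\E e^{isc\,\mathcal E(j,G_j)}=\Bigl(\frac je\Bigr)^{j(1-\zeta)}\frac{\Gamma(j\zeta)}{\zeta^{j\zeta}\,\Gamma(j)}=\theta\,e^{B(j\zeta)-B(j)}.
\]
Here $B$ is the remainder in Stirling's formula for $\log\Gamma$, and $|B(z)|\le1/(12\operatorname{Re}z)$ by Binet's formula. Both $\E[e^{iscA}\mid J]$ and $\theta^{|\mathcal L|-1}$ have modulus at most $1$, so they differ by at most $C\sum_{\mathcal L}1/J_i$. The expectation of this sum is at most $1/m$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:edge}(a)]
As in \cite{G19}, we compare with the binomial series. By the cycle index formula, $\E\prod_i\tilde\theta_{J_i}$ is the coefficient of $z^n$ in
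\[
\exp\Bigl\{\sum_j\tilde\theta_jz^j/j\Bigr\}=(1-z)^{-\theta}H(z),\qquad H(z)=\exp\Bigl\{\sum_{j\le m}d_jz^j/j\Bigr\}=\sum_kH_kz^k .
\]
Lemma \ref{lem:dj} gives
\[
\sum_kk|H_k|\le C\tau^4\sum_{j\le m}|d_j|\le C\tau^5m^{1/2},\qquad\Bigl|H(1)-\exp\sum_{j\ge1}d_j/j\Bigr|\le C\tau^5m^{-1/2}.
\]
The coefficients $\pi_k=\prod_{j\le k}(1+(\theta-1)/j)$ of $(1-z)^{-\theta}$ satisfy $|\pi_k|\le1$ and $|\pi_k-\pi_{k-1}|\le2/k$. With $\pi_k=0$ for $k<0$, it follows that $|\pi_{n-k}-\pi_n|\le4k/n$ for all $k\geq0$. So the required coefficient is $\pi_nH(1)+O(\tau^5m^{1/2}/n)$. Finally,
\[
\frac{\pi_n}\theta=\frac{\Gamma(n+\theta)}{n!\,\Gamma(1+\theta)}=\frac{n^{\theta-1}}{\Gamma(1+\theta)}+O(1/n),
\]
uniformly for $|\theta|\le1$. Insert these estimates in Lemma \ref{lem:decond}, using $1/|\theta|\le C\tau^{1/2}$.
\end{proof}

Part (a), with $s=t/b_n$, approximates $\E e^{itU_n}$ by
\begin{equation}\label{chi}
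\chi_n(t)=e^{-t^2/2}\,\Psi(t/b_n)\,e^{t^2\Lambda(t/b_n)},\qquad\Lambda(s)=\frac{4\{\theta(s)-1-\frac12ics\}}{3c^2s^2}+\frac12 .
\end{equation}
The function $\Lambda$ is analytic near $0$, with $\Lambda(s)=-\frac5{12}ics+O(s^2)$. Fix $\eta\in(0,\frac12)$ such that $|\Lambda|\le\frac14$ on $[-\eta,\eta]$.

\begin{lemma}\label{lem:esseen}
Suppose that $\E|Y_1|^{1/2}<\infty$. Let $\Phi_n-\Phi$ be $\phi$ times a real polynomial whose degree and coefficients are bounded in $n$, and let $\hat\Phi_n$ be the Fourier--Stieltjes transform of $\Phi_n$. Then, for each $a>1$,
\[
\sup_x|\P\{U_n\le x\}-\Phi_n(x)|\le\int_{|t|\le\eta b_n}|\chi_n(t)-\hat\Phi_n(t)|\,\frac{dt}{|t|}+O(b_n^{-a}).
\]
\end{lemma}

\begin{proof}
By Esseen's inequality \cite[Chapter V]{Pe}, the left side is at most
\[
\int_{|t|\le b_n^a}|\E e^{itU_n}-\hat\Phi_n(t)|\,\frac{dt}{|t|}+O(b_n^{-a}).
\]
Put $s=t/b_n$. By Lemma \ref{lem:gamma}, $\E|Y_j|^{1/2}$ is bounded, so $\E|T_n(g)|^{1/2}\le Cn$ by Lemma \ref{lem:dir}. Hence $|\E e^{itU_n}-1|\le Cn|s|^{1/2}$. Also $|\hat\Phi_n(t)-1|\le C|t|$, so the range $|s|\le n^{-4}$ contributes $O(1/n)$.

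On the remaining range, Theorem \ref{th:edge}(a) allows us to replace $\E e^{itU_n}$ by $\chi_n(t)$ at a cost $O(b_n^{6a}n^{-1/3}\log n)$. For $|s|>\eta$ we have $|\chi_n(t)|\le C\tau^4n^{|\theta(\eta)|-1}$ and $|\hat\Phi_n(t)|\le Ce^{-t^2/4}$. Since $|\theta(\eta)|<1$, this range contributes at most a negative power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:edge}(b)]
By Lemma \ref{lem:dj}, the function $s\mapsto\Psi(s)e^{t^2\Lambda(s)}$ is $C^p$ on $[-\eta,\eta]$, and its $p$th derivative is bounded by $C(1+t^2)^pe^{t^2/4}$. Taylor's formula in (\ref{chi}) gives, for $|t|\le\eta b_n$,
\[
\chi_n(t)=e^{-t^2/2}\Bigl\{1+\sum_{k=1}^pw_k(it)b_n^{-k}\Bigr\}+b_n^{-p}\e_n(t).
\]
Here the $w_k$ are real polynomials without constant term, $\e_n(t)\to0$ for fixed $t$, and $|\e_n(t)|\le C|t|^p(1+t^2)^pe^{-t^2/4}$.

Define $q_k$ by replacing each power $z^l$ in $w_k(z)$ by $-\mathit{He}_{l-1}(x)$, where $\mathit{He}_l=(-1)^l\phi^{(l)}/\phi$. The main term above is then the transform of $\Phi+\phi\sum_kq_kb_n^{-k}$. The expansion follows from Lemma \ref{lem:esseen} and dominated convergence. Since $\theta'(0)=ic/2$ and $\Gamma'(2)=1-\gamma$, we have $\Psi'(0)=i\beta$. So $w_1(z)=\beta z+\frac5{12}cz^3$, which gives $q_1$.
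\end{proof}

\begin{proof}[Verification of Examples \ref{ex:ent} and \ref{ex:L2}]
For the entropy, $c=g(0)=1$, and $Y_j=\mathcal E(j,G_j)$ has all moments. With $\psi=\Gamma'/\Gamma$ we have $\E Y_j=j(\log j-\psi(j))$. The identity $\sum_{j\le N}\psi(j)=N\psi(N+1)-N$ and Stirling's formula give
\[
\sum_{j\ge1}\Bigl\{\log j-\psi(j)-\frac1{2j}\Bigr\}=\tfrac12\{\log(2\pi)-1-\gamma\}.
\]
So $\beta=\frac12\log(2\pi)$, and we apply Theorem \ref{th:edge}(b) with $p=2$.

For the $L_2$-distance, $c=2$ and $Y_j=(j-G_j)^2/G_j$. Thus $\E Y_2$ and $\E Y_1^{1/2}$ are finite, and $Y_1-1/G_1$ is integrable. Splitting the expectation at $G_1=|s|$ gives $\theta_1(s)=1+is\log(1/|s|)+O(|s|)$ for $|s|\le\eta$. By Lemma \ref{lem:dj} with $k=2$ and $p=1$, the same expansion holds for $\Psi$. So, for $|t|\le\eta b_n$,
\[
\chi_n(t)=e^{-t^2/2}\Bigl(1+it\,\frac{\log b_n}{b_n}\Bigr)+O\Bigl(b_n^{-1}|t|\,(1+t^2+|\log|t||)\,e^{-t^2/4}\Bigr).
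\]
Now apply Lemma \ref{lem:esseen} with $\Phi_n=\Phi-\phi\,b_n^{-1}\log b_n$, where $b_n=\sqrt{3\log n}$.
\end{proof}

\section{Conclusion}
For a uniform sample and slowly varying norming, we found exactly which integrals of the Grenander estimator are asymptotically normal (Theorem \ref{th:main}) and which converge to any other given law (Theorems \ref{th:all} and \ref{th:transfer}). The central limit theorems of \cite{GP}, \cite{MS} and \cite{G19} stated in the introduction are special cases, and Section \ref{sec:edge} describes the error in them.

We have not classified the limits for norming sequences that are not slowly varying. Section \ref{sec:ex} shows that a normal limit can then be produced by the long intervals of constancy, so a different criterion is needed there.

\begin{thebibliography}{99}\small
\bibitem{AP} J. Abramson and J. Pitman. Concave majorants of random walks and related Poisson processes. arXiv:1011.3262.
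\bibitem{AKMV} G. Alsmeyer, Z. Kabluchko, A. Marynych and V. Vysotsky. How long is the convex minorant of a one-dimensional random walk? arXiv:1909.12322.
\bibitem{AT} R. Arratia and S. Tavar\'e. The cycle structure of random permutations. \emph{Ann. Probab.} 20 (1992).
\bibitem{AW} R. Askey and J. Wimp. Associated Laguerre and Hermite polynomials. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 96 (1984).
\bibitem{BM} G. J. Babu and E. Manstavi\v cius. Brownian motion for random permutations. \emph{Sankhy\=a Ser. A} 61 (1999).
\bibitem{BGM} D. Bang, J. I. Gonz\'alez C\'azares and A. Mijatovi\'c. Asymptotic shape of the concave majorant of a L\'evy process. arXiv:2106.09066.
\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47 (1993).
\bibitem{CR} D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18 (1990).
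\bibitem{DF} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987).
\bibitem{DoF} E. Dolera and S. Favaro. On the mean and variance of the Pitman--Yor process: Cifarelli--Regazzini-type identities and inversion formulas. arXiv:2608.10215.
\bibitem{El} P. D. T. A. Elliott. On the limiting distribution of additive arithmetic functions. \emph{Acta Math.} 132 (1974).
\bibitem{Gr} U. Grenander. On the theory of mortality measurement II. \emph{Skand. Aktuarietidskr.} 39 (1956).
\bibitem{G83} P. Groeneboom. The concave majorant of Brownian motion. \emph{Ann. Probab.} 11 (1983).
\bibitem{G19} P. Groeneboom. Grenander functionals and Cauchy's formula. arXiv:1902.08806.
\bibitem{GP} P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.} 11 (1983).
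\bibitem{Hy} D. H. Hyers. On the stability of the linear functional equation. \emph{Proc. Nat. Acad. Sci. U.S.A.} 27 (1941).
\bibitem{LR} A. Lijoi and E. Regazzini. Means of a Dirichlet process and multiple hypergeometric functions. \emph{Ann. Probab.} 32 (2004).
\bibitem{Ma} E. Manstavi\v cius. An analytic method in probabilistic combinatorics. \emph{Osaka J. Math.} 46 (2009).
\bibitem{MS} R. Mukherjee and B. Sen. On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. \emph{Electron. J. Stat.} 13 (2019).
\bibitem{Pe} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Sa} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\end{thebibliography}
\end{document}
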